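# Realizable Outcomes of Deleting Voters in Condorcet Voting

Claude

*Autonomous unpublished manuscript*

**Abstract.** An election with $n$ voters has an outcome for each of the $2^n$ sets of voters that may remain after a deletion. We ask how these outcomes constrain each other. For the (Gilles or upward) uncovered set, we give three conditions that are necessary and sufficient for a prescribed table of outcomes to occur, when auxiliary alternatives may be added to the election. It follows that, if fewer than $n/2-1$ voters are deleted, Pareto optimality is the only restriction on which of the original alternatives win. We also bound the number of alternatives needed in the worst case to produce the family of voter sets for which one specific alternative wins. For the uncovered set it is $2^n$ up to a polynomial factor. For Condorcet winners it is $\Theta(\varphi^n)$, where $\varphi$ is the golden ratio.

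## 1 Introduction

The outcome of an election depends on who takes part in it. Bartholdi, Tovey and Trick [1] turned this into the computational problem of *control by deleting voters*, in which a chair removes voters so that a preferred alternative $a^*$ wins. Berghammer and Schnoor [2] treat this problem for two winning conditions: being the Condorcet winner and belonging to the upward uncovered set. Their relation-algebraic programs compute a Boolean vector *cand* that describes *all* sets of voters for which $a^*$ wins. From it they extract a vector *sol* that describes the largest such sets.

Once this family of sets is regarded as an object in its own right, two questions arise:

- Which families can occur? Equivalently, what do the outcomes of some deletions imply about the outcomes of others?
- How many alternatives does it take to produce a family that can occur?

For the majority relation of a single electorate, the corresponding questions are classical. McGarvey [10] showed that every asymmetric relation occurs. By results of Stearns [13] and of Erdős and Moser [6], $\Theta(m/\log m)$ voters are necessary and sufficient for $m$ alternatives. Saari [12] describes the outcomes of positional rules when the set of alternatives varies. Closest to our question is the work of Gomberg [7], who characterizes the choices of committees with varying membership that can be explained by scoring. Closest to our answer is a theorem of Brandt, Geist and Harrenstein [4]: every majority relation is induced by a profile whose Pareto optimal alternatives are exactly those of the McKelvey uncovered set. There, a single electorate is considered and its voters may be chosen freely. We know of no earlier characterization that treats the uncovered sets of all subsets of the voters simultaneously.

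In this paper we give such a characterization. We start from an arbitrary election and prescribe, for each set of voters, which of its alternatives are to be uncovered. Theorem 4.2 says exactly when this can be achieved by adding alternatives. For a single alternative $a^*$, the main requirement is that every set of voters for which $a^*$ loses contains a strict majority for all of whose non-empty subsets $a^*$ loses. One further condition links electorates of odd and of even size.

These conditions leave much freedom. In Section 5 we show that every family of voter sets becomes the *cand* family of some election after an exponentially small fraction of all voter sets is added or removed. We also characterize the possible vectors *sol*. The Condorcet winning condition is much less expressive. In Section 3 we show that for it $\Theta(\varphi^n)$ alternatives, where $\varphi=(1+\sqrt5)/2$, are necessary and sufficient to produce all families that occur. For the uncovered set this number lies between $(1-o(1))2^n/n^2$ and $O(n^42^n)$.

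## 2 Preliminaries

Throughout, $N=\{1,\dots,n\}$ is the set of voters, with $n\ge1$, and its subsets are called *electorates*. We write $X+v$ for $X\cup\{v\}$ and $X-v$ for $X\setminus\{v\}$. A *bare majority* of $X$ is a subset of $X$ with exactly $\lfloor|X|/2\rfloor+1$ elements. The empty electorate has none. An *initial segment* of $T\subseteq N$ consists of the $j$ smallest elements of $T$, for some $0\le j\le|T|$.

An *election* consists of a finite non-empty set $A$ of alternatives and a strict linear order $>_i$ on $A$ for each $i\in N$. We put
$$[b>c]=\{i\in N\mid b>_ic\}.$$
Further, $[b\ge c]$ denotes $[b>c]$ if $b\ne c$, and $N$ if $b=c$. An *extension* of an election arises by inserting new alternatives into the voters' orders.

We say that $b$ *beats* $c$ in $X$ if $|[b>c]\cap X|>|X|/2$. A *Condorcet winner* in $X$ beats all other alternatives in $X$. As in [2], $b$ *covers* $a$ in $X$ if, in $X$, $b$ beats $a$ and every alternative that beats $b$ also beats $a$. This is Gilles or upward covering; see [5] for other variants. An alternative that is covered by no other one is *uncovered*.

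When $a$ is clear from the context, a *witness against $b$ in $X$* is an alternative that beats $b$ in $X$ but does not beat $a$ in $X$. Thus $a$ is uncovered in $X$ iff there is a witness against every alternative that beats $a$ in $X$.

An alternative $a$ is *Pareto optimal* in a non-empty electorate $X$ if there is no $b$ with $X\subseteq[b>a]$. Transitivity of the individual orders yields the following well-known fact (cf. [11]):
$$\text{if }\emptyset\ne X\subseteq[b>a],\text{ then }b\text{ covers }a\text{ in }X.\tag{1}$$

The Fibonacci numbers are given by $f_1=f_2=1$ and $f_{j+2}=f_{j+1}+f_j$. They satisfy $f_j=\Theta(\varphi^j)$ and $f_{j+1}=\sum_{0\le k\le j/2}\binom{j-k}{k}$.

Finally, we need a theorem of Bollobás [3]. If $P_1,\dots,P_m$ are $p$-element sets, $Q_1,\dots,Q_m$ are $q$-element sets, and $P_j\cap Q_l=\emptyset$ holds exactly for $j=l$, then $m\le\binom{p+q}{p}$.

## 3 The Winning Electorates of a Condorcet Winner

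We begin with the simpler winning condition. For $K\subseteq N$ let
$$H(K)=\{X\subseteq N\mid |X\cap K|\ge|X|/2\}.$$
The electorates in which $a^*$ is not the Condorcet winner form the union of the families $H([b>a^*])$ over all $b\neq a^*$. The sets $[b>a^*]$ can be prescribed independently of each other. So the possible families of losing electorates are precisely the unions of families $H(K)$. Although there are $2^n$ sets $K$, far fewer are ever needed together.

**Theorem 3.1.**

1. *In every election with $n$ voters and a specific alternative $a^*$, one can delete alternatives other than $a^*$ until at most $f_{n+2}$ alternatives remain, without changing the electorates in which $a^*$ is the Condorcet winner.*
2. *For $n\ge3$ there is a family of electorates that occurs as the family in which $a^*$ is the Condorcet winner, but only in elections with more than $f_{n-2}$ alternatives.*

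*Proof.* For the first claim, choose among the sets $[b>a^*]$ with $b\ne a^*$ a minimal list $K_1,\dots,K_m$ that gives the same union of the families $H(K_j)$. We have to show $m\le f_{n+2}-1$ and may assume $m\ge2$.

By minimality, for each $j$ there is an $X_j\in H(K_j)$ that lies in no other $H(K_l)$. It is non-empty, since $\emptyset$ lies in all of them. Let $k_j=\lceil|X_j|/2\rceil$. Choose $P_j\subseteq K_j\cap X_j$ with $k_j$ elements and $X_j'$ with $P_j\subseteq X_j'\subseteq X_j$ and $|X_j'|=2k_j-1$. Put $Q_j=N\setminus X_j'$.

Then $P_j\cap Q_j=\emptyset$. If $l\ne j$ and $k_l=k_j$, then $|K_l\cap X_j|<k_j$ gives $P_l\cap Q_j\neq\emptyset$. By the theorem of Bollobás, at most $\binom{n+1-k}{k}$ indices $j$ have $k_j=k$. Summing over $1\le k\le(n+1)/2$ yields $m\le f_{n+2}-1$.

For the second claim, let
$$\mathcal K=\{K\subseteq N\mid K\ne\emptyset,\ \max K+|K|=n-1\}.$$
This family has $\binom{n-2-k}{k-1}$ members of size $k$ for $1\le k\le (n-1)/2$, and hence $f_{n-2}$ members in all. No member properly contains another. Let $\mathcal L$ be the union of the $H(K)$ with $K\in\mathcal K$, and consider any election whose family of losing electorates is $\mathcal L$. It suffices to show that each $K\in\mathcal K$ equals $[b>a^*]$ for some $b\ne a^*$.

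Let $k=|K|$ and let $D_j$ be the set of the $j$ largest voters. Every member of $\mathcal K$ of size at least $k$ is disjoint from $D_{k+1}$. Since $K\cup D_k\in\mathcal L$, there is a $b\neq a^*$ such that $K'=[b>a^*]$ has at least $k$ elements in $K\cup D_k$. Note that $H(K')\subseteq\mathcal L$.

Suppose that $y\in K\setminus K'$. Then $Y=(K-y)\cup D_{k+1}$ has $2k$ elements and belongs to $H(K')$. But every member of $\mathcal K$ meets $Y$ in at most $k-1$ elements, because it is either smaller than $K$ or disjoint from $D_{k+1}$. So $Y\notin\mathcal L$, a contradiction. Hence $K\subseteq K'$.

Now suppose that $y\in K'\setminus K$. Then $Y=(K+y)\cup D_{k+1}$ has $2k+1$ or $2k+2$ elements and belongs to $H(K')$. So some $J\in\mathcal K$ meets $Y$ in at least $k+1$ elements. This $J$ is disjoint from $D_{k+1}$ and therefore contains $K+y$, which is impossible. Thus $K'=K$. $\Box$

In particular, at most $2^{nf_{n+2}}$ vectors *cand* occur for the Condorcet winning condition.

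## 4 A Characterization for the Uncovered Set

From now on, to win means to be uncovered. We treat all alternatives of a given election at once.

**Definition 4.1.** *Let $E$ be an election with set of alternatives $A$. An* outcome table *is a function $W:2^N\to2^A$. It is* realizable *if $E$ has an extension in which, for all $X\subseteq N$ and $a\in A$, the alternative $a$ is uncovered in $X$ iff $a\in W(X)$. A set $K\subseteq N$ is* hostile *to $a$ if $a\notin W(Y)$ for all non-empty $Y\subseteq K$.*

Hostility depends only on the table, and subsets of hostile sets are hostile.

**Definition 4.2.** *The table $W$ is* admissible *if the following conditions hold for all $a,b\in A$ and $X,Z\subseteq N$.*

- **(U1)** *The set $[b>a]$ is hostile to $a$.*
- **(U2)** *If $a\in W(X)$ and $b$ beats $a$ in $X$, then $X$ has a bare majority that is hostile to $b$ and not contained in $[b>a]$.*
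- **(U3)** *If $a\notin W(Z)$, then $Z$ has a bare majority $K$ that is hostile to $a$. If $|Z|$ is odd, then $K$ can moreover be chosen such that, for every $w\in Z\setminus K$ with $a\in W(Z-w)$, there is a bare majority $S_w$ of $Z$ that is hostile to $a$ and satisfies $w\in S_w$ and $|S_w\cap K|\ge2$.*

We first show that these conditions are necessary.

**Theorem 4.1.** *Every realizable table is admissible.*

*Proof.* Fix an extension that realizes $W$. By (1), the set $[c>a]$ is hostile to $a$ for every $a\in A$ and every alternative $c$ of the extension. This includes (U1).

In the situation of (U2), there is a witness $c$ against $b$ in $X$. Choose a bare majority $S$ of $X$ inside $[c>b]$. It is hostile to $b$. If $S\subseteq[b>a]$ held, then $S\subseteq[c>a]$, and $c$ would beat $a$ in $X$.

For (U3), let $b$ be an alternative of the extension that covers $a$ in $Z$, and choose a bare majority $K$ of $Z$ inside $[b>a]$. It is hostile to $a$. Now let $|Z|=2k+1$, $w\in Z\setminus K$ and $a\in W(Z-w)$. As $K\subseteq Z-w$, the alternative $b$ beats $a$ in $Z-w$. So there is a witness $c$ against $b$ in $Z-w$.

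The set $Q=[c>b]\cap(Z-w)$ has at least $k+1$ elements. Hence $c$ also beats $b$ in $Z$, and therefore beats $a$ in $Z$. Since $c$ does not beat $a$ in $Z-w$, the hostile set $S_w=[c>a]\cap Z$ has exactly $k+1$ elements and contains $w$. Finally, $Q$ and $K$ are subsets of the $2k$-element set $Z-w$, so $|Q\cap K|\ge2$. By transitivity, $Q\cap K\subseteq S_w$. $\Box$

The second part of (U3) does not follow from the first. Let $n=5$ and $A=\{a\}$, and let $a$ lose exactly in $N$ and in the non-empty subsets of $\{1,2,3\}$ and of $\{3,4,5\}$. Every losing electorate has a hostile bare majority. But $a$ wins in every $N-w$, and the only two hostile bare majorities of $N$ share just one voter. So no election has these outcomes.

For the converse we need two ways of adding alternatives. The first is substitution. For tournaments, the following lemma is an instance of the composition-consistency of the uncovered set [9]. We give the argument because ties occur here.

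**Lemma 4.1.** *Let $E$ and $G$ be elections whose only common alternative is $a$. Form $E'$ by replacing $a$, in each voter's order of $E$, with that voter's entire order of $G$. Then, in every electorate, $a$ is uncovered in $E'$ iff it is uncovered in both $E$ and $G$. Every other alternative of $E$ is uncovered in $E'$ iff it is uncovered in $E$.*

*Proof.* Fix the electorate. Call the alternatives of $G$ inner and all others outer. Each outer alternative compares with every inner one as it does with $a$. Hence covering between two outer alternatives is the same as in $E$, and covering between two inner ones is the same as in $G$.

Let $x$ be outer and $g$ inner. If $x$ beats $g$, then no inner alternative beats $x$. If $g$ beats $x$, then all inner alternatives do. So only outer alternatives can prevent a covering between $x$ and $g$. Consequently, $x$ covers $g$ in $E'$ iff $x$ covers $a$ in $E$, and $g$ covers $x$ in $E'$ iff $a$ covers $x$ in $E$. Both claims follow. $\Box$

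The second construction supplies witnesses. The difficulty is that a new witness may itself beat $a$ in other electorates, and then needs witnesses of its own.

Take an election, whose alternatives we call *old*, and a collection of pairs $(d,S)$ with $d$ old and $S\subseteq N$. For each pair we add a *satellite* $d^S$. Voter $i$ places the satellites $d^S$ with $i\in S$ in a block directly above $d$, and all satellites with $i\notin S$ in one block at the very bottom. Within each block, satellites with smaller $|S|$ are ranked higher, and ties are broken arbitrarily. For old $x$ and for $S'\subsetneq S$ this gives
$$[d^S>x]=S\cap[d\ge x],\qquad [d^{S'}>d^S]=N\setminus(S\setminus S').\tag{2}$$
The next lemma shows that a short chain of satellites provides its own witnesses. Initial segments play the same role in it as in Knuth's balanced codes [8].

**Lemma 4.2.** *Let $a$ be old, let $d^S$ be a satellite, and put $T=[d^S>a]$. Suppose that $d^{T'\cup(S\setminus T)}$ is present for every initial segment $T'$ of $T$. Then $d^S$ covers $a$ in no electorate $X\not\subseteq T$.*

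*Proof.* Assume that $d^S$ beats $a$ in $X$, and let $h=\lfloor|X|/2\rfloor$. As $|T\cap X|>h$, some proper initial segment $T'$ of $T$ satisfies $|T'\cap X|=h$. Let $c=d^{T'\cup(S\setminus T)}$. By (2) we have $[c>a]=T'$, so $c$ does not beat $a$ in $X$. Again by (2), $c$ is preferred to $d^S$ by the $h$ voters of $T'\cap X$ and by those of the non-empty set $X\setminus T$. So $c$ is a witness against $d^S$ in $X$. $\Box$

The central step is to make an alternative lose in one prescribed electorate without causing any loss that the table forbids.

**Lemma 4.3.** *Let $W$ be admissible and $a\notin W(Z)$. There is an election, consisting of $a$ and at most $n^4$ further alternatives, in which $a$ is covered in $Z$ and uncovered in every $X$ with $a\in W(X)$.*

*Proof.* Let $k=\lfloor|Z|/2\rfloor$. If $|Z|$ is even, put $R=\emptyset$ and take $K$ as in (U3). If $|Z|$ is odd, take $K$ as in the second part of (U3), put $R=\{w\in Z\setminus K\mid a\in W(Z-w)\}$, and take the sets $S_w$ for $w\in R$.

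We first introduce the *main alternatives*. Each main alternative $x$ has a *support* $K_x$.

1. There is an alternative $b$ with support $K$.
2. For each $w\in R$ there is an alternative $c_w$ with support $S_w$.
3. For each $w\in R$ such that $K\setminus S_w$ consists of a single voter $u_w$, there is an alternative $e_w$ with support $K$.

There are at most $n$ main alternatives, since $R$ is empty unless $|Z|=2k+1$, and then $|R|\le k$. Every support is a bare majority of $Z$ that is hostile to $a$.

Voter $i$ ranks $x$ above $a$ iff $i\in K_x$. On each of the two sides of $a$, the order from top to bottom is as follows: the $e_w$ with $i\notin\{w,u_w\}$, then the $c_w$, then $b$, then the remaining $e_w$. The order within these groups is arbitrary. We obtain
$$[b>c_w]=K\setminus S_w,\qquad[b>e_w]=\{w,u_w\}.\tag{3}$$
Both are non-empty subsets of $Z$. The main alternatives provide the following witnesses.

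**(a) The alternative $c_w$ is a witness against $b$ in $Z-w$.** From $|K\cap S_w|\ge2$ we get $|K\setminus S_w|\le k-1$. By (3), at least $k+1$ of the $2k$ voters prefer $c_w$ to $b$. Only $k$ of them prefer $c_w$ to $a$.

**(b) If $e_w$ exists, it is a witness against $c_w$ in $Z-u_w$.** Here $S_w=K-u_w+w$, so $k=|K\cap S_w|\ge2$. Every voter other than $w$ and $u_w$ has $e_w$ and $c_w$ on the same side of $a$ and prefers $e_w$. This gives $2k-1\ge k+1$ votes. Only $k$ voters of $Z-u_w$ prefer $e_w$ to $a$.

Next we add satellites. For every main alternative $x$, every $y\in K_x$, every initial segment $T$ of $K_x-y$ and every $v\in N\setminus K_x$, we add $x^{T+v}$, provided that
$$|(T+v)\cap[x\ge b]\cap Z|\le k.\tag{4}$$
Each main alternative gets at most $(k+1)^2(n-1)\le n^3-1$ satellites. So there are at most $n^4$ alternatives besides $a$.

In $Z$ every main alternative beats $a$. By (2) and (4), no satellite beats $b$ in $Z$. Hence $b$ covers $a$ in $Z$.

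Now let $a\in W(X)$. We show that $a$ is uncovered in $X$, and may assume $X\ne\emptyset$. Since the supports are hostile to $a$, none of them contains $X$. We have $[x^{T+v}>a]=T\subseteq K_x$, and (4) remains true if $T$ is replaced by an initial segment of $T$. So, by Lemma 4.2, no satellite covers $a$ in $X$.

It remains to find a witness against each main alternative $x$ that beats $a$ in $X$. With $h=\lfloor|X|/2\rfloor$ we have
$$h+1\le|X\cap K_x|\le k+1.$$
By (2), a satellite $x^{T+v}$ with $v\in X$ and $|T\cap X|=h$ is such a witness. We distinguish three cases.

*Case 1: $X\not\subseteq Z$.* Choose $v\in X\setminus Z$ and any $y\in K_x$. Some initial segment $T$ of $K_x-y$ satisfies $|T\cap X|=h$. Since $(T+v)\cap Z=T$ has at most $k$ elements, (4) holds.

*Case 2: $X\subseteq Z$ and $h<k$.* Choose $v\in X\setminus K_x$. If $K_x\not\subseteq X$, choose $y\in K_x\setminus X$; otherwise choose any $y\in K_x$. In both situations $K_x-y$ has more than $h$ elements in $X$. So a proper initial segment $T$ of $K_x-y$ satisfies $|T\cap X|=h$. Then $|T+v|\le k$, and (4) holds.

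*Case 3: $X\subseteq Z$ and $h=k$.* Then $K_x\subseteq X$. Since $X\ne Z$, we have $|Z|=2k+1$ and $X=Z-u$ for some $u\notin K_x$. Moreover $k\ge1$, because $X\ne\emptyset$. If $x=b$, then $u\in R$, and (a) provides the witness. So let $x\ne b$.

Suppose that some $z\in X$ prefers $b$ to $x$. Choose $y\in K_x-z$ and put $T=K_x-y$. Let $v=z$ if $z\notin K_x$, and otherwise let $v$ be any voter of $X\setminus K_x$. Then $|T\cap X|=h$, and $z$ is one of the $k+1$ elements of $T+v$. As $z\notin[x\ge b]$, condition (4) holds.

If there is no such $z$, then (3) forces $x=c_w$ for some $w$ with $K\setminus S_w=\{u\}$. In this case (b) provides the witness. $\Box$

We can now prove the main result.

**Theorem 4.2.** *An outcome table for an election $E$ with $n$ voters and set of alternatives $A$ is realizable iff it is admissible. In that case it can be realized by adding at most $|A|(n^4+1)2^n$ alternatives.*

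*Proof.* By Theorem 4.1, we only have to realize an admissible table $W$. In a first step we add to $E$ all satellites $b^S$ such that $b\in A$ and $S$ is hostile to $b$. These are at most $|A|2^n$ alternatives. We claim that, in the resulting election $E_1$, every $a\in W(X)$ is uncovered in $X$. This is trivial for $X=\emptyset$, so let $X\ne\emptyset$.

If $b\in A$ beats $a$ in $X$, take a bare majority $S$ as in (U2). By (2), $b^S$ beats $b$ in $X$, whereas $[b^S>a]$ is a proper subset of $S$. So $b^S$ is a witness against $b$.

For any satellite $b^S$, the set $T=[b^S>a]=S\cap[b\ge a]$ is hostile to $a$. This follows from the choice of $S$ if $b=a$, and from (U1) otherwise. Hence $X\not\subseteq T$. All $b^{S'}$ with $S'\subseteq S$ are present, so by Lemma 4.2 the satellite does not cover $a$ in $X$. This proves the claim.

In a second step we take, for each pair $(a,Z)$ with $a\in A\setminus W(Z)$, the election $G_{a,Z}$ of Lemma 4.3, with fresh alternatives apart from $a$. Starting from $E_1$, we substitute these elections one after another, each for its alternative $a$. This adds at most $|A|n^42^n$ alternatives.

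By Lemma 4.1, an alternative $a\in A$ is finally uncovered in $X$ iff it is so in $E_1$ and in all elections $G_{a,Z}$. If $a\in W(X)$, this is the case. If $a\notin W(X)$, it fails for $G_{a,X}$. $\Box$

Thus realizability can be decided in time polynomial in the size of the election and the table. For $A=\{a^*\}$, conditions (U1) and (U2) are void, and every election containing $a^*$ is an extension. So **(U3) alone characterizes the vectors *cand* that occur in [2] for the uncovered set.**

Ties are often excluded by admitting only electorates of odd size. Then upward covering is the usual covering relation of a tournament, and the characterization becomes simpler.

**Theorem 4.3.** *Let $W$ be prescribed only on the electorates of odd size, and call $K$ hostile to $a$ if $a\notin W(Y)$ for all $Y\subseteq K$ of odd size. Some extension realizes $W$ on these electorates iff (U1), (U2) and the first sentence of (U3) hold, with $X$ and $Z$ restricted to odd size.*

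*Proof.* Necessity follows from Theorem 4.1, applied to the full table of the extension.

For sufficiency, complete the table as follows. If $|X|$ is even, let $a\notin W(X)$ iff $X$ has a bare majority that is hostile to $a$ in the present sense. Such sets are then also hostile in the sense of Definition 4.1. So the completed table satisfies (U1), (U2) for odd $|X|$, and the first sentence of (U3).

If $|X|$ is even and $b$ beats $a$ in $X$, then (U1) gives $a\notin W(X)$, so (U2) is void. If $K$ is a hostile bare majority of an odd $Z$ and $w\in Z\setminus K$, then $K$ is also a bare majority of $Z-w$. So $a\notin W(Z-w)$, and the second part of (U3) is void as well. Now Theorem 4.2 applies. $\Box$

## 5 Outcomes Are Almost Arbitrary if Uncovered Alternatives Win

The results of this section rest on the following observation.

**Lemma 5.1.** *If all sets of at most $q$ voters are hostile to $a$, then (U3) holds for $a$ and every $Z$ with $1\le|Z|\le2q-1$.*

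*Proof.* All bare majorities of $Z$ are hostile to $a$. Let $K$ be one of them. Suppose that $|Z|=2k+1$, $w\in Z\setminus K$ and $a\in W(Z-w)$. Then $Z-w\ne K$, so $2k>k+1$, that is, $k\ge2$. Hence we may take $S_w=K-u+w$ for any $u\in K$. $\Box$

First we consider a chair who must keep somewhat more than half of the voters.

**Theorem 5.1.** *Let $E$ be any election with $n$ voters. For every $X$ with $|X|>n/2+1$, let $V(X)$ be an arbitrary set of alternatives that are Pareto optimal in $X$. Then $E$ has an extension in which, for each such $X$, the alternatives of $E$ that are uncovered in $X$ are exactly those of $V(X)$.*

*Proof.* Let $q=\lfloor n/2\rfloor+1$. Put $W(X)=V(X)$ for $|X|>q$, $W(X)=\emptyset$ for $1\le|X|\le q$, and $W(\emptyset)=A$. All sets of at most $q$ voters, and hence all bare majorities, are hostile to all alternatives.

Condition (U1) holds because $a$ is Pareto optimal in no non-empty subset of $[b>a]$. In (U2), Pareto optimality gives a voter in $X\setminus[b>a]$, and any bare majority of $X$ containing this voter will do. Condition (U3) follows from Lemma 5.1. So Theorem 4.2 applies. $\Box$

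For every $n\ge3$ the range of sizes is best possible. Indeed, by (U3), an alternative that wins in all electorates of size $\lfloor n/2\rfloor+1$ must also win in $N$.

Next we compare the two winning conditions. Call $\mathcal F\subseteq2^N$ a *winning family* if, in some election, it is the family of electorates in which $a^*$ is uncovered. Let $m(n)$ be the least number such that every winning family occurs in an election with at most $m(n)$ alternatives.

**Theorem 5.2.** *Every family $\mathcal F\subseteq2^N$ can be turned into a winning family by adding or removing at most $4\cdot1.89^n$ sets. There are $2^{(1-o(1))2^n}$ winning families, and*
$$(1-o(1))\frac{2^n}{n^2}\le m(n)\le(n^4+1)2^n+1.$$

*Proof.* Let $q=\lceil n/3\rceil$. Let $a^*$ win in $\emptyset$ and in all electorates of size at least $2q$, and lose in those of size $1,\dots,q$. For $q<|X|<2q$, let it win iff $X\in\mathcal F$. By Lemma 5.1 and Theorem 4.2, this defines a winning family.

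The number of sets of size at most $q$ is at most
$$\sum_{j=0}^n\binom nj2^{q-j}=2^q(3/2)^n\le2\cdot1.89^n.$$
Since $n-2q\le q$, the same bound holds for the sets of size at least $2q$. This proves the first claim and shows that there are at least $2^{2^n-4\cdot1.89^n}$ winning families.

The upper bound on $m(n)$ is Theorem 4.2 with $|A|=1$. For the lower bound we count elections, as Stearns [13] does. Up to renaming, there are at most $m(m!)^n\le m^{mn}$ elections with $a^*$ and at most $m$ alternatives in all. So $m=m(n)$ satisfies
$$mn\log_2m\ge2^n-4\cdot1.89^n.$$
Either $m>2^n$ or $\log_2m\le n$, and in both cases the bound follows. $\Box$

Consequently, any representation of *cand* for the uncovered set, including the binary decision diagrams used in [2], needs $(1-o(1))2^n$ bits in the worst case. For Condorcet winners, $O(n\varphi^n)$ bits always suffice by Theorem 3.1. These statements concern the dependence on $n$ alone, since the worst case requires exponentially many alternatives.

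We end this section with the optimal solutions of the control problem, that is, with the vector *sol*.

**Theorem 5.3.** *Let $r\ge1$ and let $\mathcal S$ be a non-empty family of $r$-element electorates. There is an election in which $\mathcal S$ is the family of all maximum-size electorates in which $a^*$ is uncovered iff every electorate with more than $r$ voters has a bare majority that contains no member of $\mathcal S$. In particular, for $r>n/2+1$ every such family $\mathcal S$ occurs.*

*Proof.* Necessity follows from (U3), since a hostile set contains no member of $\mathcal S$.

For sufficiency, let $a^*$ win exactly in $\emptyset$ and in the members of $\mathcal S$. Then a set is hostile iff it contains no member of $\mathcal S$. A losing electorate $Z$ with $|Z|\le r$ is itself hostile, and a larger one has a hostile bare majority by assumption. So in either case $Z$ has a hostile bare majority $K$.

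The second part of (U3) only concerns the situation where $|Z|=2k+1$ and $K\subseteq Z-w\in\mathcal S$. There $K\ne Z-w$, so $k+1<2k=r$. Hence all sets of at most $k+1$ voters are hostile, and Lemma 5.1 applies to $Z$. Theorem 4.2 completes the proof. $\Box$

## 6 Conclusion

We have determined all restrictions that link the upward uncovered sets of the sub-electorates of an election, when auxiliary alternatives may be added. If fewer than $n/2-1$ voters are deleted, Pareto optimality is the only one. In this range, and without a bound on the number of alternatives, knowing whether $a^*$ wins after some deletions implies nothing about whether it wins after any other.

Two questions remain open. The order of growth of the number of alternatives is determined for Condorcet winners, but our bounds on $m(n)$ differ by a polynomial factor, and we do not know whether $m(n)=\Theta(2^n/n^2)$. Also, the second part of (U3) reflects the way upward covering treats ties. It would be interesting to find its counterparts for the other covering relations of [5].

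## References

1. Bartholdi, J.J., Tovey, C.A., Trick, M.A.: How hard is it to control an election? Mathematical and Computer Modelling 16, 27–40 (1992)
2. Berghammer, R., Schnoor, H.: Relation-algebraic and tool-supported control of Condorcet voting. arXiv:1304.7244 (2013)
3. Bollobás, B.: On generalized graphs. Acta Math. Acad. Sci. Hungar. 16, 447–452 (1965)
4. Brandt, F., Geist, C., Harrenstein, P.: A note on the McKelvey uncovered set and Pareto optimality. Social Choice and Welfare 46, 81–91 (2016)
5. Duggan, J.: Uncovered sets. Social Choice and Welfare 41, 489–535 (2013)
6. Erdős, P., Moser, L.: On the representation of directed graphs as unions of orderings. Publ. Math. Inst. Hungar. Acad. Sci. 9, 125–132 (1964)
7. Gomberg, A.: Vote revelation: empirical characterization of scoring rules. Working paper, ITAM (2012)
8. Knuth, D.E.: Efficient balanced codes. IEEE Transactions on Information Theory 32, 51–53 (1986)
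9. Laffond, G., Lainé, J., Laslier, J.-F.: Composition-consistent tournament solutions and social choice functions. Social Choice and Welfare 13, 75–93 (1996)
10. McGarvey, D.C.: A theorem on the construction of voting paradoxes. Econometrica 21, 608–610 (1953)
11. Miller, N.R.: A new solution set for tournaments and majority voting. American Journal of Political Science 24, 68–96 (1980)
12. Saari, D.G.: A dictionary for voting paradoxes. Journal of Economic Theory 48, 443–475 (1989)
13. Stearns, R.: The voting problem. American Mathematical Monthly 66, 761–763 (1959)
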